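# The Radii of Honest Confidence Ellipsoids in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An honest confidence set for the mean of a high-dimensional linear model keeps its coverage whether or not the coefficient vector is sparse. The smallest diameter that such a set can have at sparse vectors is known. Zhou, Li and Zhou proposed ellipsoids with two different radii and compared them by volume, which the diameter does not determine. We ask which radii an honest ellipsoid can have. For a typical fixed Gaussian design, we show that $r_1\ge\dots\ge r_n$ are attainable at all $s$-sparse vectors if and only if, up to constants, the harmonic mean of $r_1^2,\dots,r_k^2$ is at least $n^{-1/2}+(s/n)\log\{ep/(k\vee s)\}$ for every $k$. Under the sparse Riesz condition alone, we find the optimal order of the leading radii and attain them all at once without knowing $s$. As a consequence, the least volume is governed by $\log(ep/n)$, whereas the least diameter is governed by $\log(ep/s)$. When $p\asymp n$, the geometric average radius can therefore be $n^{-1/4}\vee\sqrt{s/n}$ with no assumption on signal strength. If moreover $s\ge\sqrt n$, allowing only $d$ distinct radii multiplies its square by the $(2d-1)$-fold iterated logarithm of $n/s$.

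*Keywords*: adaptive confidence set, confidence ellipsoid, Kolmogorov width, sparse linear regression, variable screening.

## 1 Introduction

We work with the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2\mathbf I_n),\tag{1.1}$$
in which $X=[X_1|\cdots|X_p]$ is a fixed $n\times p$ matrix of rank $n$ and $\sigma$ is known. A confidence set $\widehat C$ for $\mu=X\beta$, possibly randomized, is *honest* if
$$\inf_{\beta\in\mathbb R^p}\mathbb P_\beta\{X\beta\in\widehat C\}\ge1-\alpha.\tag{1.2}$$
One wants such a set to be small when $\beta$ belongs to $\mathscr B(s)=\{b:\|b\|_0\le s\}$. The sets studied here are ellipsoids
$$\widehat C=\Big\{\nu\in\mathbb R^n:\ \sum_{k=1}^n\frac{\langle\hat u_k,\nu-\hat\mu\rangle^2}{n\hat r_k^2}\le1\Big\},\qquad\infty\ge\hat r_1\ge\dots\ge\hat r_n>0.\tag{1.3}$$
The center $\hat\mu$, the orthonormal axes $\hat u_k$ and the radii $\hat r_k$ may all depend on the data.

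The largest radius is well understood. Li (1989) showed that it cannot be $o(n^{-1/4})$. Honest balls were constructed by Beran and Dümbgen (1998), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006), among others. For sparse problems, see Nickl and van de Geer (2013), Carpentier and Verzelen (2019) and Belitser and Nurushev (2020). Combined with the minimax estimation rate (Raskutti et al. 2011), this work shows that the best $\hat r_1^2$ over $\mathscr B(s)$ has order $\sigma^2\{n^{-1/2}+s\log(ep/s)/n\}$ for well-conditioned designs.

Zhou, Li and Zhou (2019) went beyond balls. They select a candidate set $A$ of strong signals, and use one radius on the span of $X_A$ and another on its orthogonal complement. If the strong and weak signals are separated, their diameter is $O_p(n^{-1/4}\vee\sqrt{s/n})$. They can tune the method by minimizing the volume, and their simulations compare methods by the geometric average radius $\bar r=(r_1\cdots r_n)^{1/n}$. Their rates, however, concern the diameter. This raises the question of the present paper: *which sequences of radii can an honest ellipsoid have?* In particular, can an ellipsoid improve on the best ball when no separation is assumed, and are two radii enough?

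The answer is expressed through
$$\psi_k(s)=\sigma^2\Big\{\frac1{\sqrt n}+\frac sn\log\frac{ep}{k\vee s}\Big\},\qquad H_k(r)=\Big(\frac1k\sum_{i=1}^kr_i^{-2}\Big)^{-1}.\tag{1.4}$$
First, under the sparse Riesz condition of rank $s^*$, we construct an honest ellipsoid with $\hat r_k^2\lesssim\psi_{k\wedge s^*}(s)$ for all $k$ simultaneously. It uses neither $s$ nor a second sample. Second, for every such design and every $k$ up to a constant fraction of $s^*$, no honest ellipsoid has a $k$th radius of smaller order. Third, for Gaussian designs we determine all attainable sequences: the condition is $H_k(r)\gtrsim\psi_k(s)$ for every $k\le n$. This gives the least volume, and also the least volume when the number of distinct radii is limited.

The closest work on ellipsoids that we know is by Xie (2023). For a random Gaussian design with $p\asymp n$, it studies confidence sets for $\beta$ under the loss $\sum_jj^{-2a}(\hat\beta_j-\beta_j)^2$, including a version in which the data order the coordinates. It shows that full adaptation is possible exactly when $a\ge1/4$. There the weights are prescribed and coverage is required over a sparse class. Ning and Cheng (2020) obtain confidence sets that are degenerate in most coordinates, under a minimum signal strength condition. Neither paper optimizes the radii under (1.2).

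Several of our tools are borrowed. The screening step follows the pattern of iterative sure screening (Fan and Lv 2008) and greedy pursuit (Needell and Tropp 2009). The quantity $\log(p/k)$ also appears in the Slope weights (Bogdan et al. 2015) and in list decoding for group testing (Scarlett and Cevher 2017). Other sources are credited where they are used.

Section 2 gives the construction and bounds its radii. Section 3 contains the lower bounds, the characterization and its consequences for volume. Section 4 discusses what remains open. All proofs are in the Appendix.

We write $P_A$ for the orthogonal projection onto the span of $\{X_j:j\in A\}$, and $P_A^\perp=\mathbf I_n-P_A$. The norm $\|\cdot\|$ is Euclidean, and $|v|_{(h)}$ is the $h$th largest of the numbers $|v_j|$. We fix $\alpha\in(0,1/2)$ and assume $s\ge1$. The positive constants $c,C$ may change from line to line. They never depend on $n,p,s,k$ or $\sigma$.

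## 2 A multi-step method

The method replaces the single candidate set by a nested family whose largest members are much larger than the support of $\beta$. A coefficient that is too weak to enter a list of size $s$ may still be strong enough to enter a list of size $k\gg s$. Each longer list therefore permits a shorter radius on its orthogonal complement.

### 2.1 Preliminaries

The design satisfies the sparse Riesz condition $\mathrm{SRC}(s^*,c_*,c^*)$ if
$$c_*\|b\|^2\le\|Xb\|^2/n\le c^*\|b\|^2\qquad\text{for all }b\in\mathscr B(s^*),$$
where $0<c_*\le c^*$. This is the design assumption of Zhou et al. (2019). Our method takes an integer $s^*\in[4,n]$ as input, and its honesty does not depend on the condition being true. Put
$$M=\lfloor\log_2s^*\rfloor-1,\qquad\lambda_i=\log(ep/2^i),\quad 0\le i\le M.$$

As in Robins and van der Vaart (2006), we split the data by adding noise. If $\sum_t\sigma_t^{-2}\le\sigma^{-2}$, the matrix $\operatorname{diag}(\sigma_t^2)-\sigma^2\mathbf 1\mathbf 1^{\mathsf T}$ is positive semidefinite. Adding Gaussian vectors with this covariance to replicates of each $y_i$ produces independent vectors with laws $\mathcal N_n(\mu,\sigma_t^2\mathbf I_n)$. In this way we generate independent copies
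$$y',\,y''\sim\mathcal N_n(\mu,3\sigma^2\mathbf I_n),\qquad y^{(t)}\sim\mathcal N_n\big(\mu,3t(t+1)\sigma^2\mathbf I_n\big),\quad1\le t\le M.$$

Let the pilot estimate $\hat\beta$ minimize $\|y'-Xb\|^2+K_0\sigma^2\|b\|_0\log(ep/\|b\|_0)$ over $\|b\|_0\le s^*/2$, with penalty zero at $b=0$. For a sufficiently large numerical constant $K_0$, the oracle inequality of Birgé and Massart (2001) gives
$$\mathbb E_\beta\|X(\hat\beta-\beta)\|^2\le C\sigma^2s\log(ep/s),\qquad\beta\in\mathscr B(s),\quad s\le s^*/2.\tag{2.1}$$
Under the SRC, the same bound holds for $c_*n\,\mathbb E_\beta\|\hat\beta-\beta\|^2$. These two bounds are all that we use about $\hat\beta$.

### 2.2 Method of construction

*Step 1: Screening.* For each $i=1,\dots,M$, build a set $B_i$ as follows.

1. Let $B$ consist of the $2^{i-1}$ indices with the largest $|\hat\beta_j|$.
2. For $t=i-2,i-3,\dots,1$ in this order, add to $B$ the $2^{i-1-t}$ indices with the largest $|\langle X_j,P_B^\perp y^{(t)}\rangle|$.
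3. Call the resulting set $B_i$.

Ties are broken by index. We have $|B_i|\le2^i$. The candidate sets are $A_0=\varnothing$ and $A_i=B_1\cup\dots\cup B_i$, so that $|A_i|<2^{i+1}$.

*Step 2: Risk estimation.* Define $Q_0(\nu)=\|\nu-X\hat\beta\|^2$ and $Q_i(\nu)=\|P_{A_i}^\perp\nu\|^2$ for $i\ge1$. With $c_\alpha=12\{\alpha^{-1/2}+\log(16/\alpha)\}$, put
$$\hat L_i=Q_i(y'')-3\sigma^2\operatorname{tr}P_{A_i}^\perp,\qquad U_i=2\hat L_i+2c_\alpha\sigma^2\sqrt n.$$

**Lemma 1.** *For every $\beta\in\mathbb R^p$, with probability at least $1-\alpha/2$,*
$$Q_i(\mu)\le U_i\le3Q_i(\mu)+4c_\alpha\sigma^2\sqrt n\qquad\text{for all }0\le i\le M.\tag{2.2}$$

Because the candidates are nested, no correction for their number is needed. The same phenomenon underlies the method of Beran and Dümbgen (1998).

*Step 3: Combination.* For a trial sparsity $2^m$ with $0\le m\le M$, put $\phi_{mi}=\sigma^2(\sqrt n+2^m\lambda_i)$ and
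$$F_m(\nu)=\frac{Q_0(\nu)}{\phi_{mm}}+\sum_{i=m+1}^M\Big(\frac1{\phi_{mi}}-\frac1{\phi_{m,i-1}}\Big)Q_i(\nu).\tag{2.3}$$
The weights in (2.3) are positive and sum to $1/\phi_{mM}$. Let $\hat F_m$ be the same expression with $U_i$ in place of $Q_i(\nu)$, and let $\hat m$ be the smallest $m$ with $\hat F_m\le5c_\alpha$. The confidence set is
$$\widehat C=\{\nu:\ F_{\hat m}(\nu)-\min F_{\hat m}\le5c_\alpha\}.\tag{2.4}$$
It has the form (1.3), since $F_{\hat m}$ is a strictly convex quadratic. If no $m$ qualifies, we report the usual $\chi^2$ ball around $y$ with coverage $1-\alpha/2$.

**Theorem 1.** *For every design, $\widehat C$ is honest. Whenever $\hat m$ exists, $\hat r_k^2\le15c_\alpha\,\psi_{k\wedge s^*}(2^{\hat m})$ for all $k$.*

### 2.3 Adaptation of the radii

The main estimate concerns the part of the mean that the candidate sets miss.

**Lemma 2.** *Suppose that $X$ satisfies $\mathrm{SRC}(s^*,c_*,c^*)$. Let $\beta\in\mathscr B(s)$ and $\theta=\sqrt n\beta/\sigma$. For every $i\le M$ with $2^i\ge2s$,*
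$$\mathbb E_\beta\|P_{A_i}^\perp\mu\|^2\le C\sigma^2\Big\{s\lambda_i\Big(\frac s{2^i}\Big)^{c}+\sum_{j:\theta_j\ne0}\min\Big(\theta_j^2,\frac{\lambda_i^2}{\theta_j^2}\Big)\Big\},\tag{2.5}$$
*where $c$ and $C$ depend only on $c_*$ and $c^*$.*

The right side of (2.5) is $O(\sigma^2s\lambda_i)$. This alone would give the desired order for any one radius. To attain all radii with one ellipsoid, we use the finer information that a coefficient contributes the full amount $\lambda_i$ only when $\theta_j^2\asymp\lambda_i$. Thus no $\beta$ is least favorable for all the candidate sets at once.

**Theorem 2.** *Suppose that $X$ satisfies $\mathrm{SRC}(s^*,c_*,c^*)$. There are constants $c,C$, depending only on $\alpha,c_*,c^*$, such that for all $s\le cs^*$ and all $\beta\in\mathscr B(s)$,*
$$\mathbb P_\beta\big\{\hat r_k^2\le C\psi_{k\wedge s^*}(s)\text{ for all }1\le k\le n\big\}\ge1-\alpha.$$

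*Remark 1.* Gaussian designs satisfy the SRC with $s^*\asymp n/\log(ep/n)$. For such $s^*$ we have $\log(ep/s^*)\asymp\log(ep/n)$, so $\psi_{k\wedge s^*}(s)\asymp\psi_k(s)$ for every $k\le n$.

*Remark 2.* Steps 1–3 take polynomial time. The pilot may be replaced by any estimate with the two risk bounds of Section 2.1. Slope is one, under the weighted restricted eigenvalue condition of Bellec et al. (2018).

## 3 Attainable radii

We now consider arbitrary honest ellipsoids, including randomized ones and ones that are told the value of $s$.

### 3.1 Lower bounds under the sparse Riesz condition

A local perturbation argument in the spirit of Li (1989) shows that the $n^{-1/4}$ barrier applies to the harmonic mean as well as to the largest radius.

**Lemma 3.** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for every honest ellipsoid and every $\beta\in\mathbb R^p$,*
$$\mathbb P_\beta\{H_n(\hat r)\le c\sigma^2n^{-1/2}\}\le\alpha+\gamma.$$

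The second term of $\psi_k(s)$ is also unavoidable.

**Theorem 3.** *Suppose that $X$ satisfies $\mathrm{SRC}(s^*,c_*,c^*)$, and let $\gamma\in(0,1)$. There are positive constants $c_2=c_2(c_*,c^*)$ and $c=c(\gamma,c_*,c^*)$ with the following property. If $k\vee s\le c_2s^*$, then every honest ellipsoid satisfies*
$$\inf_{\beta\in\mathscr B(s)}\mathbb P_\beta\{\hat r_k^2\le c\,\psi_k(s)\}\le\alpha+\gamma.$$

*Remark 3.* A set within distance $\sqrt n\,r$ of a $(k-1)$-dimensional affine subspace lies in an ellipsoid with $k-1$ infinite radii and all other radii equal to $r$. Hence Theorems 2 and 3 also give the optimal Kolmogorov widths, in this range of $k$, of honest sets of any shape.

### 3.2 A characterization for Gaussian designs

Call a deterministic sequence $r_1\ge\dots\ge r_n>0$ *attainable on* $\mathscr B(s)$ if some honest ellipsoid satisfies
$$\inf_{\beta\in\mathscr B(s)}\mathbb P_\beta\{\hat r_k\le r_k\text{ for all }k\}\ge1-\alpha.$$

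To treat the shortest radii we need to know how the columns are spread over all of $\mathbb R^n$. We therefore draw $X$ once, with independent $\mathcal N(0,1)$ entries, and then hold it fixed. Coverage is still required conditionally on $X$, as in (1.2).

**Theorem 4.** *Let $p\ge2n$, $s\log^3p\le n$ and $0<\gamma<1-2\alpha$. There are constants $c=c(\gamma)$ and $C=C(\alpha)$ such that the following hold with probability tending to one over $X$ as $n\to\infty$.*

*(i) For every honest ellipsoid and every $k\le n$,*
$$\inf_{\beta\in\mathscr B(s)}\mathbb P_\beta\{H_k(\hat r)\le c\,\psi_k(s)\}\le\alpha+\gamma.$$
*In particular, every sequence attainable on $\mathscr B(s)$ satisfies $H_k(r)\ge c\,\psi_k(s)$ for all $k$.*

*(ii) Every nonincreasing sequence with $H_k(r)\ge C\psi_k(s)$ for all $k$ is attainable on $\mathscr B(s)$.*

*Remark 4.* The condition forces $r_k^2\gtrsim\psi_k(s)$ for each $k\le n/2$, but it constrains the remaining radii only through their harmonic mean. For example, the least possible order of $r_n^2$ is $\psi_n(s)/n$, and it is compatible with $r_k^2\asymp\psi_k(s)$ for all $k<n$. Such short radii are obtained by orienting the corresponding axes at random.

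The difficult case of (i) is $k=n$. It requires the mean to remain uncertain in every direction that the procedure might choose after seeing the data. We use a prior under which the posterior is a product measure conditioned only on the size of the support, although the design is not orthogonal.

### 3.3 Volume and the number of distinct radii

**Corollary 5.** *In the setting of Theorem 4, the optimal geometric average radius of an honest ellipsoid over $\mathscr B(s)$ satisfies*
$$\bar r^{\,2}\asymp\psi_n(s)=\sigma^2\Big\{\frac1{\sqrt n}+\frac sn\log\frac{ep}n\Big\}.$$
*More precisely, the ellipsoid (2.4), with $s^*$ as in Remark 1, has $\bar r^{\,2}\le C\psi_n(s)$ with probability at least $1-\alpha$ at every $\beta\in\mathscr B(s)$. Every honest ellipsoid has $\inf_{\beta\in\mathscr B(s)}\mathbb P_\beta\{\bar r^{\,2}\le c\psi_n(s)\}\le\alpha+\gamma$.*

When $p\asymp n$, this gives $\bar r\asymp\sigma(n^{-1/4}\vee\sqrt{s/n})$. Zhou et al. (2019) obtain this rate for the diameter under a separation condition. For $s\ge\sqrt n$ the diameter cannot reach it uniformly over $\mathscr B(s)$, but the geometric average radius can.

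The last result measures the cost of dividing the directions into only a few groups. Write $\log_{(j)}$ for the $j$-fold iterated logarithm.

**Corollary 6.** *In the setting of Theorem 4, suppose also that $p\le Dn$ and $s\ge\sqrt n$, where $D$ is fixed. Fix an integer $d\ge1$. Among the sequences that are attainable on $\mathscr B(s)$ and take at most $d$ distinct values,*
$$\inf\bar r^{\,2}\asymp\sigma^2\,\frac sn\,\log_{(2d-1)}\frac ns,$$
*with constants depending only on $\alpha$, $d$ and $D$.*

Relative to the optimal $\bar r^{\,2}$, balls thus lose a factor $\log(n/s)$. The best sequence with two radii loses only $\log\log\log(n/s)$. No fixed number of radii attains the optimal order.

## 4 Discussion

The logarithm in the sparse minimax rate describes only the longest axes of an honest confidence set. Along the $k$th axis it can be reduced to $\log\{ep/(k\vee s)\}$, at no cost in coverage or in the order of the diameter. This supports the proposal of Zhou et al. (2019), since two radii capture all but a triple logarithm of the possible gain when $p\asymp n$. To realize the gain without separation, however, the first group of directions should be nearly as large as the sample size.

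Our results concern orders of magnitude with known $\sigma$. We have not optimized the constants or studied the method numerically. The lower bound on volume applies to ellipsoids, and other shapes may do better.

The main open point is the role of the design. If the SRC holds only with $s^*\asymp s$, Theorem 2 gives nothing beyond a ball. We do not know whether $\hat r_k^2\lesssim\psi_k(s)$ can be achieved for all $k$ for such designs, or indeed for every design.

## A Proofs

By scaling we take $\sigma=1$. Put $x=X/\sqrt n$, with columns $x_j$, and $\theta=\sqrt n\beta$, so that $\mu=x\theta$. Let $S$ be the support of $\theta$, and let $R=c^*/c_*$. The SRC gives
$$\sum_{j\in J}\langle x_j,\nu\rangle^2\le c^*\|\nu\|^2\qquad\text{for }|J|\le s^*\text{ and }\nu\in\mathbb R^n.\tag{A.1}$$
Consequently, at most $c^*\|\nu\|^2/u^2$ columns have $|\langle x_j,\nu\rangle|>u$, provided this number is less than $s^*$.

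For an ellipsoid (1.3) we write $W=\sum_k\hat u_k\hat u_k^{\mathsf T}/(n\hat r_k^2)$. Then $\operatorname{tr}W=1/H_n(\hat r)$, and
$$\mathbf 1\{\mu\in\widehat C\}\le e\cdot\exp\{-(\mu-\hat\mu)^{\mathsf T}W(\mu-\hat\mu)\}.\tag{A.2}$$
For any nonincreasing sequence $r$,
$$H_k(r)\ge r_k^2\vee H_n(r)\quad(k\le n),\qquad r_k^2\ge H_{2k}(r)/2\quad(k\le n/2).\tag{A.3}$$

**Proof of Lemma 1.** Condition on all copies other than $y''=\mu+\sqrt3Z$, where $Z$ is standard normal. For $i\ge1$,
$$\hat L_i-Q_i(\mu)=2\sqrt3\,\langle P_{A_i}^\perp\mu,Z\rangle+3\big(\|P_{A_i}^\perp Z\|^2-\operatorname{tr}P_{A_i}^\perp\big).$$
As $i$ decreases from $M$ to $1$, the ranges of the projections increase. Each of the two terms therefore has independent centered increments.

By Kolmogorov's inequality, the second term is at most $12\sqrt{n/\alpha}$ in absolute value for all $i$, except with probability $\alpha/8$.

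The variables $\langle P_{A_i}^\perp\mu,Z\rangle$ have the joint law of a Brownian motion at the times $Q_i(\mu)$. A Brownian motion crosses the line $u\mapsto au+b$ with probability $e^{-2ab}$ for $a,b>0$. Hence the first term is at most $Q_i(\mu)/2+12\log(16/\alpha)$ in absolute value for all $i$, except with probability $\alpha/8$.

The same two bounds hold for $i=0$, with $\mu-X\hat\beta$ in place of $\mu$. So with probability at least $1-\alpha/2$ we have $|\hat L_i-Q_i(\mu)|\le Q_i(\mu)/2+c_\alpha\sqrt n$ for all $i$, which gives (2.2). ∎

**Proof of Theorem 1.** On the event (2.2), $F_m(\mu)\le\hat F_m$ for all $m$. Since $\min F_m\ge0$, the set (2.4) then contains $\mu$ whenever $\hat m$ exists. The $\chi^2$ ball misses $\mu$ with probability $\alpha/2$. This proves honesty.

Let $m=\hat m$, and let $\Omega$ be the matrix of the quadratic part of $F_m$. Then $\Omega\succeq\mathbf I_n/\phi_{mm}$. For $i>m$ and $\nu$ in the range of $P_{A_i}^\perp$, nesting gives $\nu^{\mathsf T}\Omega\nu\ge\|\nu\|^2/\phi_{mi}$. This range has codimension less than $2^{i+1}$.

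Given $k$, take $i=M\wedge\{m\vee(\lfloor\log_2k\rfloor-1)\}$. Either $i=m$ or $2^{i+1}\le k$. In both cases the Courant–Fischer theorem shows that the $k$th smallest eigenvalue of $\Omega$ is at least $1/\phi_{mi}$. Thus $n\hat r_k^2\le5c_\alpha\phi_{mi}$. Finally, $2^i\ge\{(k\wedge s^*)\vee2^m\}/4$, so $\phi_{mi}\le3n\psi_{k\wedge s^*}(2^m)$. ∎

**Proof of Lemma 2.** Since $\|P_{A_i}^\perp\mu\|^2\le c^*\|\theta_{S\setminus B_i}\|^2$, it suffices to follow $\|\theta_{S\setminus B}\|^2$ through the construction of $B_i$. This quantity never increases, and $|B|+s\le s^*$ throughout.

*The initial set.* Let $\hat\theta=\sqrt n\hat\beta$. Initially $|B|\ge s$, so $|S\setminus B|\le|B\setminus S|$ and $\|\hat\theta_{S\setminus B}\|\le\|\hat\theta_{B\setminus S}\|$. Hence $\|\theta_{S\setminus B}\|\le2\|\hat\theta-\theta\|$. By (2.1),
$$\mathbb E\|\theta_{S\setminus B}\|^2\le Cs\log(ep/s)\le Cs\lambda_i\{1+\log(2^i/s)\}.\tag{A.4}$$

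*One round.* Consider a round $t$ in which $h=2^{i-1-t}\ge32R^2s$. Condition on the current set $B$, which is independent of $y^{(t)}$, and put $T=S\setminus B$. Write
$$z=x^{\mathsf T}P_B^\perp y^{(t)}=v+\xi,\qquad v=x^{\mathsf T}P_B^\perp x_T\theta_T.$$
Each $\xi_j$ is centered normal with variance at most $3t(t+1)c^*$.

We have $|z|_{(h)}\le|v|_{(h/2)}+|\xi|_{(h/2)}$, and (A.1) gives $|v|_{(h/2)}\le c^*\sqrt{2/h}\,\|\theta_T\|$. So every index $j$ that is not selected in this round satisfies
$$|v_j|\le\tau_j+c^*\sqrt{2/h}\,\|\theta_T\|,\qquad\text{where }\tau_j=|\xi_j|+|\xi|_{(h/2)}.$$
Let $J$ be the set of unselected $j\in T$ with $|\theta_j|>2\tau_j/c_*$. Because $|J|\le s$ and $h\ge32R^2s$,
$$\|v_J\|\le\frac{c_*}2\|\theta_J\|+\frac{c_*}4\|\theta_T\|.$$

On the other hand, $v_T=\Gamma\theta_T$ with $\Gamma=x_T^{\mathsf T}P_B^\perp x_T$. The eigenvalues of $\Gamma$ lie in $[c_*,c^*]$, since $\|P_B^\perp x_Tb\|=\min_{b'}\|x_Tb+x_Bb'\|$. Therefore
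$$\|v_J\|\ge c_*\|\theta_J\|-c^*\|\theta_{T\setminus J}\|.$$
The last two displays give $\|\theta_J\|\le2R\|\theta_{T\setminus J}\|+\|\theta_T\|/2$. Using $\|\theta_T\|\le\|\theta_J\|+\|\theta_{T\setminus J}\|$, we get $\|\theta_T\|\le6R\|\theta_{T\setminus J}\|$. Equivalently, $\|\theta_J\|^2\le\rho\|\theta_T\|^2$ with $\rho=1-1/(36R^2)$.

The set $T'$ of support indices still missing after the round thus satisfies
$$\|\theta_{T'}\|^2\le\rho\|\theta_T\|^2+\sum_{j\in S}\theta_j^2\,\mathbf 1\{|\theta_j|\le2\tau_j/c_*\}.\tag{A.5}$$

Markov's inequality, applied to the number of large $|\xi_j|$, gives
$$\mathbb P\{|\xi|_{(h/2)}>u\}\le\frac{4p}h\exp\Big\{-\frac{u^2}{6t(t+1)c^*}\Big\}.$$
Hence $\mathbb E\tau_j^4\le Ct^4\log^2(ep/h)\le Ct^6\lambda_i^2$. By Markov's inequality for $\tau_j^4$, the sum in (A.5) has expectation at most $Ct^6G$, where $G=\sum_{j\in S}\min(\theta_j^2,\lambda_i^2/\theta_j^2)$.

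*Iteration.* The condition $h\ge32R^2s$ holds in the last $N$ rounds $t=N,\dots,1$, for some $N\ge0$ with $N\ge\log_2(2^i/s)-C$. By (A.4) and (A.5),
$$\mathbb E\|\theta_{S\setminus B_i}\|^2\le C\rho^Ns\lambda_i\{1+\log(2^i/s)\}+CG\sum_{t\ge1}\rho^{t-1}t^6.$$
The series converges, and $\rho^N\{1+\log(2^i/s)\}\le C(s/2^i)^c$. ∎

**Proof of Theorem 2.** The numbers $\lambda_i$ are at least $1$ and form an arithmetic progression with step $\log2$. Splitting the sum according to whether $\lambda_i\le u$, we find that for every $u>0$,
$$\sum_i\min(u/\lambda_i^2,\,1/u)\le C.\tag{A.6}$$

Let $s\le2^m\le2^M$. For $i>m$, the weight of $Q_i$ in (2.3) is at most $1/(2^m\lambda_i^2)$. By (2.1), Lemma 2 and (A.6) with $u=\theta_j^2$,
$$\mathbb EF_m(\mu)\le\frac{Cs\log(ep/s)}{2^m\lambda_m}+\frac C{2^m}\sum_{i>m}\Big\{s\Big(\frac s{2^i}\Big)^c+\sum_{j\in S}\min\Big(\frac{\theta_j^2}{\lambda_i^2},\frac1{\theta_j^2}\Big)\Big\}\le\frac{Cs}{2^m}\Big(1+\log\frac{2^m}s\Big).$$

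Choose a constant $K\ge1$ so large that this bound is at most $\alpha c_\alpha/6$ when $2^m\ge Ks$. Take $m$ with $Ks\le2^m<2Ks$. If $s\le s^*/(8K)$, then $m\le M$.

With probability at least $1-\alpha$, both (2.2) and $3F_m(\mu)\le c_\alpha$ hold. The weights in (2.3) sum to at most $n^{-1/2}$, so on this event
$$\hat F_m\le3F_m(\mu)+4c_\alpha\le5c_\alpha.$$
Thus $\hat m$ exists and $2^{\hat m}\le2Ks$. The function $\psi_k(\cdot)$ is nondecreasing on $[1,p]$, and $\psi_k(2Ks)\le2K\psi_k(s)$. Theorem 1 completes the proof. ∎

**Proof of Lemma 3.** Since $X$ has rank $n$, coverage holds at every mean in $\mathbb R^n$. Give the mean the prior $\mathcal N_n(X\beta,\tau^2\mathbf I_n)$ with $\tau^2=\gamma/\sqrt n$. The Kullback–Leibler divergence of the marginal law of $y$ from $\mathbb P_\beta$ is at most $n\tau^4/4$. By Pinsker's inequality, their total variation distance is at most $\gamma/2$.

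The posterior is normal with covariance $\tau^2(1+\tau^2)^{-1}\mathbf I_n\succeq(\tau^2/2)\mathbf I_n$. By (A.2), it gives $\widehat C$ mass at most
$$e\det(\mathbf I_n+\tau^2W)^{-1/2}\le e(1+\tau^2\operatorname{tr}W)^{-1/2}.$$
For small $c$, this is at most $\gamma/2$ on the event $\{\operatorname{tr}W\ge\sqrt n/c\}$. By honesty, that event has marginal probability at most $\alpha+\gamma/2$. Its probability under $\mathbb P_\beta$ is therefore at most $\alpha+\gamma$. ∎

**Proof of Theorem 3.** Put $K=k\vee s$ and $\Lambda=s\log(p/K)$. We take $c_2\le1/3$, so that $k\le n/2$ and $s\log(ep/K)\le2\Lambda$. If $\Lambda\le C_1\sqrt n$, the claim follows from Lemma 3 and (A.3). We may therefore assume $\Lambda>C_1\sqrt n$, where $C_1$ is a large constant.

Draw $J_1,\dots,J_s$ from $\{1,\dots,p\}$ without replacement, and let $\mu=a\sum_lx_{J_l}$ for some $a>0$. Put $\delta=1/(64R)$. We claim that every fixed subspace $V$ of dimension at most $k$ satisfies
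$$\mathbb P\{\operatorname{dist}^2(\mu,V)<c_*sa^2/25\}\le e^{-\delta\Lambda/2}.\tag{A.7}$$

Let $\Pi$ be the projection onto $V^\perp$. Reveal the draws in order, keeping a running sum $v$ that starts at zero. Call a column $j$ *bad* if
$$\|\Pi x_j\|^2<c_*/2\qquad\text{or}\qquad|\langle\Pi v,x_j\rangle|>c_*/8.$$
Add the drawn column to $v$ only if it is not bad. Each addition increases $\|\Pi v\|^2$ by at least $c_*/4$, and $\|v\|^2\le c^*s$ always.

A bad column of the first kind has $\|(\mathbf I_n-\Pi)x_j\|^2>c_*/2$. Summing (A.1) over an orthonormal basis of $V$ shows that there are at most $2Rk$ such columns. By (A.1) there are at most $64R^2s$ of the second kind. Here $c_2$ is taken small enough that both numbers are less than $s^*$. So each draw is bad with conditional probability at most $132R^2K/p$.

Since $K/p\le c_2$, for small $c_2$ the probability of at least $\delta s$ bad draws is at most
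$$2^s(132R^2K/p)^{\delta s}\le(K/p)^{\delta s/2}.$$
If there are fewer than $\delta s$ bad draws, their sum has squared norm at most $c^*\delta s$. In that case
$$\|\Pi\mu\|/a\ge\sqrt{c_*s/8}-\sqrt{c_*s/64}\ge\sqrt{c_*s}/5.$$
This proves (A.7).

We now use Fano's inequality in the manner of Duchi and Wainwright (2013). Let $\hat V$ be the span of $\hat\mu,\hat u_1,\dots,\hat u_{k-1}$, and let $E=\{\operatorname{dist}^2(\mu,\hat V)<c_*sa^2/25\}$. The mutual information between $\mu$ and $\hat V$ is at most $\mathbb E\|\mu\|^2/2\le c^*sa^2/2$. Under the product of their marginal laws, $E$ has probability at most $e^{-\delta\Lambda/2}$ by (A.7). The data processing inequality gives
$$\mathbb P(E)\le\frac{c^*sa^2/2+\log2}{\delta\Lambda/2}.$$
With $sa^2=\gamma\delta\Lambda/(2c^*)$ and $C_1$ large, this is at most $\gamma$.

If $\mu\in\widehat C$, then $\operatorname{dist}^2(\mu,\hat V)\le n\hat r_k^2$. Hence $\mathbb P\{n\hat r_k^2<c_*sa^2/25\}\le\alpha+\gamma$ under a prior supported on $\mathscr B(s)$. Since $sa^2\asymp\Lambda\asymp n\psi_k(s)$, the theorem follows. ∎

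The proof of Theorem 4 uses three properties of the design. Put $\ell=\log(ep/n)$.

**Lemma 4.** *There are absolute constants $c_0,\kappa,C$ such that, if $p\ge2n$ and $\log^3p\le n$, a standard Gaussian $X$ has the following properties with probability tending to one.*

*(a) $\mathrm{SRC}(s^*,1/4,9/4)$ holds with $s^*=\lfloor c_0n/\ell\rfloor$.*

*(b) $\max_j\|x_j\|^2\le1+C\sqrt{\log p/n}$.*

*(c) Let $0\le a\le\sqrt\ell/2$ and $\varphi(z)=e^{-a^2/2}\cosh(az)\,\mathbf 1\{|z|\le a+1/\kappa\}$. For all unit vectors $u$ and all $w$ with $\big|\|w\|^2-1\big|\le\{10(1+a^2)\}^{-1}$,*
$$\frac1p\sum_{j=1}^p\varphi(\langle w,X_j\rangle)\,\mathbf 1\{|\langle u,X_j\rangle|\ge\kappa\}\ge\kappa.$$

**Proof.** The singular values of an $N\times k$ standard Gaussian matrix with $k\le N$ lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Vershynin 2018). Parts (a) and (b) follow by union bounds. For (c) we distinguish two cases, with $C_0$ a large absolute constant.

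*Case $p\ge C_0n$.* Let
$$\mathcal A=\{g\in\mathbb R^n:\ |\langle w,g\rangle|\le a+3,\ |\langle u,g\rangle|\ge1/4\},$$
and put $f(g)=e^{-a^2/2}\cosh(a\langle w,g\rangle)\mathbf 1_{\mathcal A}(g)$. Since $\mathcal A$ is symmetric, a change of measure gives
$$\mathbb Ef(X_1)=e^{a^2(\|w\|^2-1)/2}\,\mathbb P\{X_1+aw\in\mathcal A\}\ge e^{-1/20}(1-0.01-0.2)>0.7.$$
Here we used $a\|w\|^2\le a+1/20$ and $\|w\|\le1.05$.

Every superlevel set of $f$ is a Boolean combination of six half-spaces. These sets form a class of VC dimension $O(n)$. By the VC inequality (Vershynin 2018, Section 8.3) and the bounded differences inequality, their empirical frequencies among $X_1,\dots,X_p$ are all within $C\sqrt{n/p}$ of their probabilities, except with probability $e^{-n}$.

Also $\sup f\le e^{a^2+9/2}\le C(p/n)^{1/4}$. Integrating over the levels gives
$$\frac1p\sum_jf(X_j)\ge0.7-C(n/p)^{1/4}\ge1/2$$
when $C_0$ is large. This proves (c) for any $\kappa\le1/4$.

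*Case $2n\le p<C_0n$.* Kashin's theorem (Kashin 1977; Szarek 1978) states that, with probability tending to one, every $z$ in a uniformly random subspace of $\mathbb R^p$ of dimension at most $p/2$ satisfies $\|z\|_1\ge c\sqrt p\,\|z\|$. Apply it to the range of $X^{\mathsf T}$. Together with the singular value bound, it gives an absolute $\kappa_0>0$ such that, for all unit $u$,
$$\frac1p\sum_j|\langle u,X_j\rangle|\ge\kappa_0,\qquad\frac1p\sum_j\langle u,X_j\rangle^2\le4.$$

By the Paley–Zygmund inequality, a fraction at least $\kappa_0^2/16$ of the columns have $|\langle u,X_j\rangle|\ge\kappa_0/2$. By Markov's inequality, a fraction at most $5\kappa^2$ have $|\langle w,X_j\rangle|>1/\kappa$. Finally, $e^{-a^2/2}\cosh(az)\ge(eC_0)^{-1/8}$ for all $z$. So (c) holds for small $\kappa$. ∎

**Proof of Theorem 4.** Fix a design with the properties in Lemma 4, and let $n$ be large. Then $\ell\le\log p\le n^{1/3}$ and $s/s^*\to0$.

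*Part (i): reduction.* For $k\le c_2s^*$, the claim follows from Theorem 3 and (A.3). For larger $k$ we have $\psi_k(s)\le C\psi_n(s)$ and $H_k\ge H_n$, so it suffices to treat $k=n$. By Lemma 3 we may assume $s\ell\ge\sqrt n$. In particular, $s\ge n^{1/6}$.

*The prior.* Let $a^2=c_1\ell$, with $c_1\le1/5$ a small absolute constant. Put $\eta=\gamma/200$ and $\epsilon=\eta(s/p)e^{-a^2/2}$. On $\{0,\pm a\}^p$ define
$$\pi(\theta)\propto e^{\|x\theta\|^2/2}\,(\epsilon/2)^{\|\theta\|_0}\,\mathbf 1\{\|\theta\|_0\le s\}.$$
The first factor cancels the quadratic term of the likelihood. Put $z_j=\langle x_j,y\rangle$, and let $\Pi_y$ be the product measure under which $\theta_j$ takes the values $0$ and $\pm a$ with weights proportional to $1$ and $(\epsilon/2)e^{\pm az_j}$. The posterior is $\Pi_y$ conditioned on $\|\theta\|_0\le s$. Write
$$q_j=\Pi_y\{\theta_j\ne0\}=\frac{\epsilon\cosh(az_j)}{1+\epsilon\cosh(az_j)}.$$

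*A good event.* Let $\mathcal G$ be the event that
$$\sum_jq_j\le s/2\qquad\text{and}\qquad\big|\|y\|^2/n-1\big|\le\{10(1+a^2)\}^{-1}.$$
We show that $\mathbb P_\theta(\mathcal G)\ge1-\gamma/2$ for every $\theta$ in the support of $\pi$.

Such a $\theta$ has $\|\mu\|^2\le c^*sa^2$, where $c^*=9/4$. Since $(1+a^2)(sa^2/n+n^{-1/2})\to0$, the second condition holds with probability tending to one, uniformly in $\theta$.

For the first condition put $v_j=\langle x_j,\mu\rangle$. By (A.1), at most $s/4$ indices have $|v_j|>2c^*a$. For small $c_1$ we have $(c^*)^2sa^4<s^*$, so at most $n$ indices have $|v_j|>1/a$. By Lemma 4(b), again for small $c_1$,
$$\mathbb E_\theta\cosh(az_j)=e^{a^2\|x_j\|^2/2}\cosh(av_j)\le e^{a^2/2+1}\cosh(av_j).$$
Since $2c^*a^2\le\ell$, it follows that
$$\mathbb E_\theta\sum_{j:|v_j|\le2c^*a}q_j\le\frac{e\eta s}p\big(p\cosh1+ne^{\ell}\big)\le12\eta s.$$
This sum exceeds $s/4$ with probability at most $48\eta<\gamma/4$. The remaining indices contribute at most $s/4$. This proves the bound on $\mathbb P_\theta(\mathcal G)$.

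On $\mathcal G$, Markov's inequality gives $\Pi_y\{\|\theta\|_0\le s\}\ge1/2$. The posterior is therefore at most $2\Pi_y$.

*The posterior mass of an ellipsoid.* We follow Esseen's (1966) proof of the Kolmogorov–Rogozin inequality. Fix $y\in\mathcal G$ and any ellipsoid, with matrix $W\ne0$. Put $b_j=q_j(1-q_j)$. Comparing two independent copies of $\theta_j$ shows that its characteristic function at $t$ has modulus at most $\exp\{-b_j(1-\cos at)\}$.

Let $g$ be standard normal in $\mathbb R^n$, so that $e^{-\nu^{\mathsf T}W\nu}=\mathbb E_ge^{\mathrm i\sqrt2\langle W^{1/2}g,\nu\rangle}$. Then (A.2) gives
$$\Pi_y\{x\theta\in\widehat C\}\le e\,\mathbb E_g\exp\Big\{-\sum_jb_j(1-\cos g_j)\Big\},\tag{A.8}$$
where $g_j=\sqrt2\,a\langle W^{1/2}g,x_j\rangle$ is centered normal with variance $\omega_j^2=2a^2x_j^{\mathsf T}Wx_j$.

Write $W=\sum_kw_k\hat u_k\hat u_k^{\mathsf T}$, and define
$$f_j=\sum_k\frac{w_k}{\operatorname{tr}W}\,\mathbf 1\{|\langle\hat u_k,X_j\rangle|\ge\kappa\}\in[0,1],\qquad\Sigma=\sum_jb_jf_j.$$
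Then $\omega_j^2\ge2\kappa^2a^2f_j\operatorname{tr}W/n$.

If $|z_j|\le a+1/\kappa$, then $\epsilon\cosh(az_j)\le(s/p)e^{a^2+1/(2\kappa^2)}\le Cs/n\le1$. Hence $b_j\ge\eta s\,\varphi(z_j)/(4p)$ for every $j$. Apply Lemma 4(c) with $w=y/\sqrt n$ and $u=\hat u_k$, and average over $k$. This gives $\Sigma\ge\eta\kappa s/4$.

The density of $g_j$ modulo $2\pi$ is at most $C(1+1/\omega_j)$, and $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$. Therefore
$$\mathbb Ee^{-L(1-\cos g_j)}\le C(1+1/\omega_j)L^{-1/2}\qquad\text{for all }L>0.$$
Apply Jensen's inequality in (A.8) with the weights $b_jf_j/\Sigma$:
$$\Pi_y\{x\theta\in\widehat C\}\le e\sum_{j:f_j>0}\frac{b_jf_j}\Sigma\,\mathbb E\exp\Big\{-\frac\Sigma{f_j}(1-\cos g_j)\Big\}\le\frac C{\sqrt{\eta s}}+C\Big(\frac n{\eta sa^2\operatorname{tr}W}\Big)^{1/2}.$$

*Conclusion of (i).* Recall that $\operatorname{tr}W=1/H_n(\hat r)$ and $a^2=c_1\ell$. For small $c$ and large $n$, the last bound is at most $\gamma/4$ on the event $\{H_n(\hat r)\le2cs\ell/n\}$. On the intersection of this event with $\mathcal G$, the posterior mass of $\widehat C$ is thus at most $\gamma/2$. Under the prior, honesty gives
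$$\mathbb P\{H_n(\hat r)\le2cs\ell/n\}\le\alpha+\mathbb P(\mathcal G^c)+\gamma/2\le\alpha+\gamma.$$
Since $\psi_n(s)\le2s\ell/n$, this is the first claim. The second follows because $\alpha+\gamma<1-\alpha$.

*Part (ii).* Abbreviate $\psi_k=\psi_k(s)$. Let $h=\lfloor n/2\rfloor$, and let $\bar w$ be the average of $r_k^{-2}$ over $k>h$. We have $\psi_k\le2\psi_{2k}$ for $k\le h$ and $\psi_k\le2\psi_n$ for $k>h$. The hypothesis and (A.3) therefore give
$$r_k^{-2}\le\frac4{C\psi_k}\quad(k\le h),\qquad\bar w\le\frac4{C\psi_k}\quad(k>h).\tag{A.9}$$

Construct the ellipsoid $\widehat C$ of Section 2 at level $\alpha/2$. By Theorem 2 and Remark 1, there is a constant $C'$ such that the event $\{\hat r_k^2\le C'\psi_k\text{ for all }k\}$ has probability at least $1-\alpha/2$ at every $\beta\in\mathscr B(s)$.

Off this event, report $\widehat C$. On it, keep the center and the first $h$ axes, replace the other axes by a uniformly random orthonormal basis of their span, and use the radii $r_1,\dots,r_n$.

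Suppose that the event occurs and $\mu\in\widehat C$. By (A.9), the expectation of the new quadratic form at $\mu$, taken over the random basis, is
$$\sum_{k\le h}\frac{\langle\hat u_k,\mu-\hat\mu\rangle^2}{nr_k^2}+\bar w\sum_{k>h}\frac{\langle\hat u_k,\mu-\hat\mu\rangle^2}n\le\frac{4C'}C.$$
Take $C\ge8C'/\alpha$. By Markov's inequality, the replacement loses at most $\alpha/2$ of coverage at any $\beta\in\mathbb R^p$. The new ellipsoid is therefore honest, and $r$ is attainable. ∎

**Proof of Corollary 5.** The inequalities between the harmonic, geometric and arithmetic means give $H_n(\hat r)\le\bar r^{\,2}\le n^{-1}\sum_k\hat r_k^2$. The lower bound now follows from Theorem 4(i). The upper bound follows from Theorem 2, Remark 1 and the inequality $n^{-1}\sum_{k\le n}\log(ep/k)\le\log(ep/n)+1$. ∎

**Proof of Corollary 6.** Put $L_1=\log(n/s)$ and $L_{j+1}=\log\log L_j$. Then $L_d=\log_{(2d-1)}(n/s)$, and each $L_j$ tends to infinity. Under the present assumptions, $\psi_k(s)\asymp(s/n)\log\{en/(k\vee s)\}$.

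*Upper bound.* Let $k_0=0$, $k_j=\lfloor n/\log L_j\rfloor$ for $0<j<d$, and $k_d=n$. Set $r_k^2=C(s/n)L_j$ for $k_{j-1}<k\le k_j$. In this range $\log\{en/(k\vee s)\}\le1+L_j$. So for large $C$ the sequence is attainable, by (A.3) and Theorem 4(ii). Since $L_j^{k_j/n}\le e$ for $j<d$, it has $\bar r^{\,2}\le Ce^{d-1}(s/n)L_d$.

*Lower bound.* Let $r$ be attainable, finite, and constant on blocks $(k_{j-1},k_j]$, where $0=k_0<\dots<k_d=n$. Put $t_k=Cnr_k^2/s$. For large $C$, Theorem 4(i) and (A.3) give
$$\frac1n\sum_k\frac1{t_k}\le1,\qquad t_k\ge\log\frac{en}{k\vee s}\quad(k\le n/2).$$
Let $V\ge1$ be the geometric mean of the $t_k$. Since $\log_+(1/t)\le1/t$,
$$\frac1n\sum_k\log_+t_k\le\log(eV).\tag{A.10}$$
Put $h_j=\log[en/\{(k_{j-1}+1)\vee s\}]$. Either $h_j\le2$, or $t_k\ge h_j$ for all $k\le k_j$.

Consider the last block. If $h_d>2$, then $t_k\ge h_d$ for every $k$, so $h_d\le V$. In all cases $h_d\le2V$.

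Now let $j<d$. If $k_j+1<s$, then $h_j=h_{j+1}$. Otherwise $n/k_j\le e^{h_{j+1}}$, and (A.10) gives
$$h_j\le2\vee\exp\{e^{h_{j+1}}\log(eV)\}.$$
Define $V_d=2V$ and $V_j=\exp\exp(2V_{j+1})$. Downward induction gives $h_j\le V_j$ for all $j$. In particular, $V_1\ge h_1\ge L_1$.

Since $V_{j+1}=\frac12\log\log V_j$, upward induction gives $V_j\ge L_j/4$ for large $n$. Hence $V\ge L_d/8$, which is the required bound. ∎
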